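\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\hW}{\widehat W}
\newcommand{\tW}{\widetilde W}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{The Maximal Length of Low-Rank Intervals in Perturbed Deep Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent on a depth-$N$ matrix factorization, started from $\alpha I$ with a constant step size $\eta$, can fit the signal in a noisy symmetric matrix before it fits the noise. We study how long this low-rank interval $[T_0,T_1]$ can be. The interval is required to be valid, eigenvalue by eigenvalue, for all positive semidefinite rank-$L$ targets with nonzero eigenvalues in $[1,\kappa]$ and all symmetric perturbations of norm at most $\eps$. Fix $N$ and $\kappa\ge2$, and let $\eps$ be small. In the range $\eta\alpha^{2N-2}\le1/2$, which contains the regime of Wang and Chou, the largest ratio $T_1/T_0$ has order $1/\eps$ at every depth. Over all $\alpha,\eta>0$, it has order $\eps^{-1}\ln(1/\eps)$ for $N=2$ and $\eps^{1-N}$ for even $N\ge4$. For odd $N$, it has order $\eps^{1-N}$ if $\kappa\ge4N+1$, but it is infinite if $\kappa<4N-2$. In the last case, an exactly tuned pair $(\alpha,\eta)$ makes gradient descent converge to the best rank-$L$ approximation of the noisy matrix, so that no early stopping is needed. Some depth and tuning achieve this convergence on the whole class when $1/\eps\ge\kappa+10$, and none does when $1/\eps\le\kappa-8$.
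\end{abstract}
\end{frontmatter}

\section{Introduction}

Truncating the spectrum is a basic way of removing noise from a low-rank matrix. Gradient descent on a product of square factors performs such a truncation without being asked to. From a small initialization it fits large eigenvalues before small ones, and its iterates stay near a low-rank matrix for a while \cite{ACHL,GBL,GSD,LLL}. Chou, Gieshoff, Maly and Rauhut \cite{CGMR} located these low-rank intervals for the initialization $\alpha I$. Wang and Chou \cite{WC} gave conditions under which the intervals are nonempty and showed that they survive a symmetric perturbation of the target.

In this theory the low-rank phase is temporary. Every positive noise eigenvalue is eventually fitted, and the iteration has to be stopped inside the interval $[T_0,T_1]$. Both endpoints can be inflated by slowing the algorithm down, so we measure the interval by the ratio $T_1/T_0$. This ratio is the factor by which one may misjudge the stopping time. In \cite{WC} it is essentially the quotient of the smallest signal eigenvalue and the largest noise eigenvalue.

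That analysis restricts both the initialization scale and the step size. We keep the algorithm and the additive symmetric perturbation, remove both restrictions, and ask:
\begin{center}
\textit{How long can a low-rank interval be, and can it last forever?}
\end{center}

\subsection{Main Contributions}

We consider positive semidefinite rank-$L$ targets with nonzero eigenvalues in $[1,\kappa]$ and symmetric perturbations with $\|E\|\le\eps$. One pair $(\alpha,\eta)$ and one interval must work for this whole class, in the eigenvalue sense of Definition~\ref{def:interval}.

\textit{An infinite low-rank interval.} Let $N\ge3$ be odd, and suppose that
\[
\frac{\kappa+\eps}{1-\eps}<4N-2<\frac1\eps .
\]
We construct $\alpha$ and $\eta$ for which gradient descent converges to the best rank-$L$ approximation of the perturbed target (Theorem~\ref{thm:example}). The initialization is large, and the first steps overshoot the origin repeatedly. Each eigenvalue determines the number of overshoots in its own direction. The parity of this number decides whether the eigenvalue is fitted or discarded.

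\textit{Necessary spectral conditions.} Such convergence on the whole class is impossible at even depth. At odd depth it forces $\eta\alpha^{2N-2}$ into an explicit countable set, and it requires both inequalities above, with $4N+1$ and $4N-7$ in place of $4N-2$ (Theorem~\ref{thm:necessary}). When the depth is also free, the critical value of $1/\eps$ is $\kappa$ up to an additive constant. In unnormalized terms, the critical noise level for large $\kappa$ is $(1+o(1))\lambda_L^2/\lambda_1$.

\textit{Sharp bounds on the length.} For fixed $N$, fixed $\kappa\ge2$ and $\eps\to0$, Theorem~\ref{thm:length} gives the following orders for the largest ratio $T_1/T_0$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\eta\alpha^{2N-2}\le1/2$ & all $\alpha,\eta>0$\\
\hline
$N=2$ & $\eps^{-1}$ & $\eps^{-1}\ln(1/\eps)$\\
$N\ge4$ even & $\eps^{-1}$ & $\eps^{1-N}$\\
$N$ odd, $\kappa\ge4N+1$ & $\eps^{-1}$ & $\eps^{1-N}$\\
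$N$ odd, $\kappa<4N-2$ & $\eps^{-1}$ & $\infty$\\
\hline
\end{tabular}
\end{center}
Thus the order obtained in \cite{WC} is optimal in its regime, and added depth does not improve it there. Outside that regime, depth two gains only a logarithm, while deeper factorizations gain at least a power of $1/\eps$. The upper bounds hold for all step sizes, including unstable ones. For odd $N$ we do not settle the range $4N-2\le\kappa<4N+1$.

\subsection{Related Work}

\textit{Low-rank intervals and early stopping.} The closest works are \cite{CGMR,WC}, whose model and eigenvalue conditions we use. For sparse regression, stopping windows were established in \cite{VKR,LNHW}. Li, Nguyen, Hegde and Wong \cite{LNHW} show that a lower bound on the difference $T_1-T_0$ grows with depth, and they remark that the largest window is hard to characterize. These results assume a small initialization and a small step size. We are not aware of an earlier bound on the length that holds for all $\alpha$ and $\eta$.

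\textit{Unrecovered eigenvalues.} Gradient descent with small steps from a positive multiple of the identity does not recover negative eigenvalues \cite{BHL,CGMR}. Our construction turns this known obstruction against noise of both signs. Its limit is a rank-deficient critical point of the loss; such points are classified in \cite{AMG}.

\textit{Large step sizes.} An initial overshoot followed by convergence is known as a catapult \cite{Lew}. The depth-two scalar map was studied through its periodic and chaotic phases in \cite{CBGA}. For deeper factorizations, \cite{Ghosh} describes oscillations beyond the edge of stability, and \cite{KL} studies when an overshoot still returns. In our construction the step size is stable at the limit and unstable only at the start. The distortion estimate in Lemma~\ref{lem:jump} is of a type that is standard in one-dimensional dynamics \cite{dMvS}.

\subsection{Organization}

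Section~\ref{sec:prelim} defines the length of a low-rank interval and reduces the problem to a scalar map. Section~\ref{sec:signs} counts the sign changes of this map at odd depth. Section~\ref{sec:infinite} constructs infinite intervals and gives necessary conditions for convergence to the truncation. Section~\ref{sec:length} proves the bounds on the length. Section~\ref{sec:numerics} gives explicit parameters, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Perturbed Deep Matrix Factorization}

Fix $N\ge2$ and $1\le L<n$. Let $\tW=\hW+E\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\tl_1\ge\dots\ge\tl_n$ and orthonormal eigenvectors $\widetilde v_i$. We run gradient descent with step size $\eta>0$ on
\[
\mathcal L(W_1,\dots,W_N)=\tfrac12\|W_N\cdots W_1-\tW\|_F^2,\qquad W_j(0)=\alpha I,\quad\alpha>0,
\]
and write $W(k)=W_N(k)\cdots W_1(k)$. By induction on $k$, all factors remain equal and diagonal in the basis $(\widetilde v_i)$, for every step size \cite[Lemma 2.1]{CGMR}. Hence $W(k)=\sum_i d_k(\tl_i)^N\widetilde v_i\widetilde v_i^\top$, where
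\[
d_0(\lambda)=\alpha,\qquad d_{k+1}(\lambda)=d_k(\lambda)+\eta\,d_k(\lambda)^{N-1}\big(\lambda-d_k(\lambda)^N\big).
\]

For $\kappa\ge1$ and $0<\eps<1/2$, let $\mathcal C(\kappa,\eps)$ consist of all $\hW+E$ such that $\hW$ is positive semidefinite of rank $L$ with nonzero eigenvalues in $[1,\kappa]$, and $E$ is symmetric with $\|E\|\le\eps$. The lower bound $1$ is only a normalization. By Weyl's inequality, the first $L$ eigenvalues of such a matrix lie in $[1-\eps,\kappa+\eps]$ and the others lie in $[-\eps,\eps]$. Diagonal examples realize every value in these two ranges. The best rank-$L$ approximation of $\tW$ is $\tW_L=\sum_{i\le L}\tl_i\widetilde v_i\widetilde v_i^\top$.

\subsection{Prior Results and the Length of a Low-Rank Interval}

If $\eta<[(3N-2)\max\{\alpha,\|\tW\|^{1/N}\}^{2N-2}]^{-1}$, then $W(k)$ converges to the positive part of $\tW$ \cite[Theorem 1.1]{CGMR}. The low-rank interval of \cite[Theorem 5.1]{WC} begins once the leading $L$ eigenvalues are fitted to a prescribed relative accuracy. It ends before the next one exceeds a prescribed fraction of its target. For $N=2$, $\eta\le\alpha$ and $\alpha\to0$, the leading terms of its endpoints are $\ln(1/\alpha)/(\eta\tl_L)$ and $\ln(1/\alpha)/(\eta\tl_{L+1})$. We impose the same two kinds of condition, uniformly over the class.

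\begin{definition}\label{def:interval}
Fix a tolerance $\theta\in(0,1/10]$. An integer interval $[T_0,T_1]$ is a \emph{low-rank interval} if, for every $k$ in it and every $\tW\in\mathcal C(\kappa,\eps)$,
\[
|d_k(\tl_i)^N-\tl_i|\le\theta\tl_i\quad(i\le L),\qquad |d_k(\tl_i)|^N\le\theta\eps\quad(i>L).
\]
Let $R_N(\kappa,\eps)$ be the supremum of $T_1/T_0$ over all $\alpha,\eta>0$ and all low-rank intervals. Let $R_N^{\mathrm{small}}(\kappa,\eps)$ be the same supremum restricted to $\eta\alpha^{2N-2}\le1/2$.
\end{definition}

Necessarily $T_0\ge1$, since $W(0)$ is a multiple of the identity. The hypotheses of \cite[Theorem 5.1]{WC} imply $\eta\alpha^{2N-2}<1/(3N-2)$, so they fall in the restricted range. On a low-rank interval, the effective rank $r(W)=\|W\|_*/\|W\|$ satisfies
\[
|r(W(k))-r(\tW_L)|\le\frac{\theta}{1-\theta}\Big(2r(\tW_L)+(n-L)\frac{\eps}{\tl_1}\Big).
\]
Our upper bounds on the length concern Definition~\ref{def:interval}, and not closeness of the effective rank alone.

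\subsection{The Scalar Dynamics}

Put $s=\eta^{N/(2N-2)}$, $\mu=s\lambda$ and $x_k=s^{1/N}d_k$. Then
\begin{equation}\label{eq:g}
x_{k+1}=g_\mu(x_k),\qquad g_\mu(x)=x+\mu x^{N-1}-x^{2N-1},\qquad x_0^{2N-2}=\eta\alpha^{2N-2}.
\end{equation}
Choosing $(\alpha,\eta)$ is the same as choosing a positive pair $(x_0,s)$. For $k\ge1$, $x_k=x_k(\mu)$ is a polynomial in $\mu$ of degree $(2N-1)^{k-1}$. With $\delta=s\eps$, the conditions of Definition~\ref{def:interval} become
\begin{align}
|x_k(\mu)^N-\mu|&\le\theta\mu&&\text{for }\mu\in[s(1-\eps),s(\kappa+\eps)],\label{eq:S}\\
|x_k(\mu)|^N&\le\theta\delta&&\text{for }|\mu|\le\delta.\label{eq:Z}
\end{align}

Unless stated otherwise, $c,C>0$ and implied constants depend only on $N$. We fix a sufficiently small $\beta=\beta(N)>0$ and put
\[
B=[-2\beta,2\beta],\qquad
\Psi(v,w)=\begin{cases}\ln(w/v),&N=2,\\ v^{2-N},&N\ge3.\end{cases}
\]

\begin{lemma}\label{lem:basic}
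\begin{enumerate}
\item[(a)] If $|x|\ge2\max\{1,|\mu|^{1/N}\}$, then $|g_\mu(x)|\ge2|x|$.
\item[(b)] If $|\mu|\le M$, $|x_k|\le v$ and $0<2v\le w\le M^{1/N}$, then $|x_j|\le w$ for $k\le j\le k+cM^{-1}\Psi(v,w)$.
\item[(c)] Let $|\mu|\le\beta^N$. Then $g_\mu'\ge1/2$ on $B$, and $g_\mu$ maps $B$ into itself and preserves signs there. If $x_k\in B$ and $\mu x_k^N>0$, then $|x_j|$, $j\ge k$, tends monotonically to $|\mu|^{1/N}$. If in addition $|x_k|\ge v$ and $0<2v\le w\le(|\mu|/2)^{1/N}$, then $|x_j|>w$ for $j\ge k+C|\mu|^{-1}\Psi(v,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $|g_\mu(x)/x|\ge(1-2^{-N})|x|^{2N-2}-1\ge2$.

For (b), note that $|g_\mu(x)|\le|x|(1+2M|x|^{N-2})$ when $|x|^N\le M$. For $N=2$ this bounds the growth factor by $1+2M$. For $N\ge3$, each step adds at most $2M(2v)^{N-1}$ to $|x_j|$ while $|x_j|\le2v$.

In (c), $g_\mu'=1+O(\beta)$ on $B$, $g_\mu(0)=0$ and $|g_\mu(\pm2\beta)|<2\beta$. Where $\mu x^N>0$ in $B$, we have
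\[
|g_\mu(x)|=|x|+|x|^{N-1}(|\mu|-|x|^N).
\]
Since $g_\mu$ is increasing, monotone convergence follows. While $2^iv\le|x_j|\le w$, each step adds at least $|\mu|(2^iv)^{N-1}/2$. Doubling therefore takes at most $C|\mu|^{-1}(2^iv)^{2-N}$ steps. Summing over $0\le i\le\log_2(w/v)$ completes the proof.
\end{proof}

\section{Sign Changes at Odd Depth}\label{sec:signs}

Throughout this section $N\ge3$ is odd, so that $g_\mu(-y)=-g_{-\mu}(y)$. Write $H_\mu=-g_\mu$. The function $H_\mu(y)/y^{N-1}=y^N-y^{2-N}-\mu$ increases from $-\infty$ to $\infty$ on $(0,\infty)$. Thus $H_\mu$ has one positive zero $\xi_1(\mu)$ and is negative on $(0,\xi_1(\mu))$. For $y\ge\xi_1(\mu)$ we have $\mu y^{N-2}\le y^{2N-2}-1$, and hence
\begin{equation}\label{eq:Hprime}
H_\mu'(y)\ge Ny^{2N-2}+N-2\ge\frac{y^{N-1}}{\gamma},\qquad\gamma:=\frac1{2\sqrt{N(N-2)}}<0.29 .
\end{equation}
Set $\xi_0(\mu)=0$, and define $\xi_{j+1}(\mu)\ge\xi_1(\mu)$ by
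\begin{equation}\label{eq:xi}
H_\mu(\xi_{j+1}(\mu))=\xi_j(-\mu).
\end{equation}
By induction these functions are smooth in $\mu$ and strictly increasing in $j$. Let $J_j(\mu)=(\xi_j(\mu),\xi_{j+1}(\mu))$. The interval that contains $x_0$ determines the fate of the orbit.

\begin{lemma}\label{lem:fate}
\begin{enumerate}
\item[(a)] If $x_0=\xi_j(\mu)$, then $x_0,\dots,x_{j-1}$ alternate in sign and $x_j=0$.
\item[(b)] If $x_0\in J_j(\mu)$, then $x_0,\dots,x_j$ alternate in sign. If $(-1)^j\mu\le0$, then $|x_k|$ decreases to $0$ for $k\ge j$. If $0<(-1)^j\mu\le1/N$, then $x_k^N\to\mu$. In both cases $x_k$ has sign $(-1)^j$ for all $k\ge j$.
\item[(c)] If $x_0>\xi_j(\mu)$ for all $j$, then $|x_k|>\xi_1((-1)^k\mu)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:xi}, $g_\mu$ maps $\xi_{j+1}(\mu)$ to $-\xi_j(-\mu)$ and $J_{j+1}(\mu)$ onto $-J_j(-\mu)$. Together with $g_\mu(-y)=-g_{-\mu}(y)$, this proves (a), (c) and the alternation in (b). It also shows that in (b) the sequence $(-1)^jx_k$, $k\ge j$, is an orbit of $g_\nu$ that starts in $J_0(\nu)$, where $\nu=(-1)^j\mu$.

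If $\nu\le0$, then $0<g_\nu(y)<y$ on $J_0(\nu)$, so this orbit decreases to $0$. Let $0<\nu\le1/N$. On $(0,\nu^{1/N})$ we have $g_\nu(y)>y$ and $g_\nu'(y)\ge1-N\nu^{2-2/N}\ge0$. An orbit that enters this interval therefore increases to $\nu^{1/N}$. On $(\nu^{1/N},\xi_1(\nu))$ we have $0<g_\nu(y)<y$, so an orbit that stays there decreases to $\nu^{1/N}$.
\end{proof}

Write $h(y)=H_0(y)=y^{2N-1}-y$, $\xi_j=\xi_j(0)$ and $\Delta_j=\xi_j-\xi_{j-1}$. Then $\xi_1=1$, and $\xi_j$ increases to the fixed point $p=2^{1/(2N-2)}<1.19$ of $h$. On $[1,p]$, the derivative $h'$ increases from $2N-2$ to $q:=4N-3$. Since $\Delta_j=h(\xi_{j+1})-h(\xi_j)$,
\begin{equation}\label{eq:gaps}
2N-2\le h'(\xi_j)\le\Delta_j/\Delta_{j+1}\le q\qquad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:slope}
For $j\ge1$ and $|\mu|\le1$, we have $\xi_j(\mu)^{N-1}>1/2$ and $c\le\xi_j'(\mu)\le\gamma$. Moreover, $\xi_j'(\mu)\to\gamma_\infty:=\sqrt2/(q+1)$ as $j\to\infty$ and $\mu\to0$ jointly.
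\end{lemma}

\begin{proof}
Let $y=\xi_j(\mu)$. Then $y^{2N-2}+y^{N-2}\ge1$. If $y^{N-1}\le1/2$, the left side would be at most $1/4+2^{-1/2}<1$. This proves the first claim. Differentiating \eqref{eq:xi} gives
\begin{equation}\label{eq:slope}
H_\mu'(y)\,\xi_j'(\mu)=y^{N-1}-\xi_{j-1}'(-\mu).
\end{equation}
By \eqref{eq:Hprime} and induction, $0<\xi_j'\le\gamma$. Hence $y\le p+\gamma$, so $H_\mu'(y)\le C$ and $\xi_j'\ge(1/2-\gamma)/C$.

In the joint limit, $y\to p$, $y^{N-1}\to\sqrt2$ and $H_\mu'(y)\to q$. By \eqref{eq:slope}, the finite number $\Lambda=\limsup|\xi_j'(\mu)-\gamma_\infty|$ satisfies $\Lambda\le\Lambda/q$. Thus $\Lambda=0$.
\end{proof}

We now fix the initial point and vary the eigenvalue. The $\mu$-axis splits into bands on which the number of sign changes is constant.

\begin{lemma}\label{lem:bands}
Let $m\ge2$ be even, $x_0=\xi_m$ and $X=\xi_m^{N-1}$. For $1\le j\le m+1$ there is a unique $\mu_j\in[-1,1]$ with $\xi_j(\mu_j)=x_0$, and
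\begin{equation}\label{eq:muj}
\mu_j=\frac{\xi_{m-1}-\xi_{j-1}}{X-\gamma_j}\qquad\text{for some }\gamma_j\in[0,\gamma].
\end{equation}
The $\mu_j$ decrease with $j$, $\mu_m=0$, and $x_0\in J_j(\mu)$ for $\mu_{j+1}<\mu<\mu_j$. Moreover:
\begin{enumerate}
\item[(a)] $0.7<\mu_1<0.9$, and $|\mu_j|<1/N$ for $j\ge2$.
\item[(b)] $\mu_j/\mu_{j+1}\le Q$ for $1\le j\le m-2$, where $Q:=(4N-2)/(1-\gamma/1.35)$ satisfies $10<Q<4N+1$.
\item[(c)] $\mu_{m-1}/|\mu_{m+1}|>4N-8$ if $m\ge4$ or $N=3$.
\item[(d)] $\mu_{m+1}/\mu_{m-1}\to-1/q$ and $\mu_{m-2}/\mu_{m-1}\to q+1$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X^2=1+\xi_{m-1}/\xi_m$, we have $1.35<X<\sqrt2$. By \eqref{eq:xi}, the equation $\xi_j(\mu)=x_0$ is equivalent to
\[
X\mu+\xi_{j-1}(-\mu)=\xi_{m-1}.
\]
For $j=1$ this gives $\mu_1=\xi_{m-1}/X\in(0.7,0.9)$. For $j\ge2$, the left side has slope in $[X-\gamma,X]$ on $[-1,1]$, and $X-\gamma>1$. Also $|\xi_{m-1}-\xi_{j-1}|<p-1\le1/(2N-2)$. This proves existence, uniqueness and (a). The mean value theorem gives \eqref{eq:muj}, with $\gamma_j$ a value of $\xi_{j-1}'$ between $0$ and $-\mu_j$. The ordering and the inclusion $x_0\in J_j(\mu)$ follow because $\xi_j(\mu)$ increases in both $j$ and $\mu$.

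By \eqref{eq:muj} and \eqref{eq:gaps},
\[
\frac{\mu_j}{\mu_{j+1}}\le\Big(1+\frac{\Delta_j}{\Delta_{j+1}}\Big)\frac X{X-\gamma}\le Q .
\]
The inequality $Q<4N+1$ is equivalent to $4N+1<8.1\sqrt{N(N-2)}$, which holds for all odd $N\ge3$. This proves (b), and also $1-\gamma/X>1-3/(4N+1)$. Therefore
\[
\frac{\mu_{m-1}}{|\mu_{m+1}|}>\frac{\Delta_{m-1}}{\Delta_m}\Big(1-\frac3{4N+1}\Big).
\]
For $m\ge4$, the first factor is at least $h'(\xi_3)=q-(2N-1)\Delta_3/\xi_3$. This exceeds $4N-4$ because $\Delta_3\le(2N-2)^{-2}$. For $m=2$ and $N=3$, the product exceeds $(1/0.19)(10/13)>4$. This proves (c).

Finally, $\Delta_j/\Delta_{j+1}\to q$ by \eqref{eq:gaps}. As $m\to\infty$, the numbers $\mu_{m-2},\mu_{m-1},\mu_{m+1}$ tend to $0$, so the corresponding $\gamma_j$ tend to $\gamma_\infty$ by Lemma~\ref{lem:slope}. Now (d) follows from \eqref{eq:muj}.
\end{proof}

\section{Infinite Low-Rank Intervals}\label{sec:infinite}

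\subsection{Convergence to the Truncated Matrix}

The two bands next to $\mu_m=0$ are both discarded, because the parity of the number of sign changes switches exactly where the eigenvalue changes sign. We place the noise in these two bands and the signal in the next one. The construction also allows the noiseless target to have a nonzero tail.

\begin{theorem}\label{thm:example}
Let $N\ge3$ be odd, and let $\kappa\ge1$, $b\ge0$ and $\eps>0$ satisfy
\begin{equation}\label{eq:cond}
\frac{\kappa+\eps}{1-\eps}<4N-2<\frac1\eps,\qquad b+2\eps<1 .
\end{equation}
There are $\alpha,\eta>0$, depending only on $N,\kappa,b,\eps$, such that
\[
\lim_{k\to\infty}W(k)=\tW_L
\]
for every positive semidefinite $\hW$ with $\lambda_1\le\kappa$, $\lambda_L\ge1$ and $\lambda_{L+1}\le b$, and every symmetric $E$ with $\|E\|\le\eps$. The convergence is uniform in operator norm over these matrices. In particular, $[T_0,\infty)$ is a low-rank interval for $\mathcal C(\kappa,\eps)$ for some finite $T_0$.
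\end{theorem}

\begin{proof}
By \eqref{eq:cond}, we can choose $\tau$ with
\[
\max\Big\{q\eps,\ b+\eps,\ \frac{\kappa+\eps}{q+1}\Big\}<\tau<1-\eps .
\]
Then the compact sets $Z=[-\eps,b+\eps]$ and $S=[1-\eps,\kappa+\eps]$ lie in $(-\tau/q,\tau)$ and $(\tau,(q+1)\tau)$, respectively. Take $m\ge4$ even, and set
\[
s=\mu_{m-1}/\tau,\qquad\eta=s^{2-2/N},\qquad\alpha=\xi_m\,s^{-1/N}.
\]
Then $x_0=\xi_m$. If $m$ is large, Lemma~\ref{lem:bands}(d) gives
\[
sZ\subset(\mu_{m+1},\mu_{m-1}),\qquad sS\subset(\mu_{m-1},\mu_{m-2}).
\]

We apply Lemma~\ref{lem:fate} in each band.
\begin{itemize}
\item For $\mu_{m+1}<\mu<0$, we have $x_0\in J_m(\mu)$ with $m$ even, so $x_k\to0$.
\item For $\mu=0$, we have $x_m=0$.
\item For $0<\mu<\mu_{m-1}$, we have $x_0\in J_{m-1}(\mu)$ with $m-1$ odd, so $x_k\to0$.
\item For $\mu_{m-1}<\mu<\mu_{m-2}$, we have $x_0\in J_{m-2}(\mu)$ and $0<\mu<1/N$, so $x_k^N\to\mu$.
\end{itemize}
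On $sZ$, $|x_k|$ is nonincreasing for $k\ge m$, and Dini's theorem makes the convergence uniform. On $sS$, the limit is an attracting fixed point with multiplier $1-N\mu^{2-2/N}\in(0,1)$, and uniformity follows from compactness. By Weyl's inequality, $\tl_i\in S$ for $i\le L$ and $\tl_i\in Z$ for $i>L$. This completes the proof.
\end{proof}

\begin{remark}
If $\hW$ has rank $L$, the limit satisfies $\|\tW_L-\hW\|\le2\|E\|$, and hence $\|\tW_L-\hW\|_F\le2\sqrt{2L}\,\|E\|$. For the Gaussian perturbation of \cite{WC}, with entry variance $\sigma^2$, one has $\|E\|\le C\sigma(\sqrt n+\sqrt{\ln(4/\delta')})$ with probability at least $1-\delta'$ \cite[Corollary 4.4.8]{Ver}. If this value of $\eps$ satisfies \eqref{eq:cond}, the limit of gradient descent thus has error $O(\sigma\sqrt{nL})$ with that probability, for fixed $\delta'$. The small-step limit, in contrast, retains every positive noise eigenvalue.
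\end{remark}

\subsection{Necessary Conditions}

The parity, the exact tuning and both spectral restrictions in Theorem~\ref{thm:example} are all needed.

\begin{theorem}\label{thm:necessary}
Let $N\ge2$, $\kappa\ge1$, $0<\eps<1/2$ and $\alpha,\eta>0$. Suppose that $W(k)\to\tW_L$ for every $\tW\in\mathcal C(\kappa,\eps)$. Then $N$ is odd, $\eta\alpha^{2N-2}=\xi_m^{2N-2}$ for some even $m\ge2$, and
\[
\frac{\kappa+\eps}{1-\eps}<4N+1,\qquad4N-7<\frac1\eps .
\]
\end{theorem}

\begin{proof}
\textbf{Parity.} Let $N$ be even and $\mu>0$. Then $|x_{k+1}|>|x_k|$ whenever $0<x_k^N<\mu$. Hence $x_k\to0$ only if some $x_k(\mu)$ vanishes. This happens for at most countably many $\mu$, and not for all of $(0,\delta]$. So $N$ is odd.

\textbf{Tuning.} The orbit for $\mu=0$ tends to $0$, so $x_0<p$ by Lemma~\ref{lem:fate}(c). If $x_0\in J_j(0)$, then $x_0\in J_j(\mu)$ for all small $|\mu|$, and the small $\mu$ of sign $(-1)^j$ are fitted. If $x_0=\xi_m$ with $m$ odd, then $x_0\in J_{m-1}(\mu)$ for small $\mu>0$, and these $\mu$ are fitted. Hence $x_0=\xi_m$ with $m\ge2$ even.

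\textbf{Signal.} Let $I=[s(1-\eps),s(\kappa+\eps)]$. By Lemma~\ref{lem:fate}, $I$ avoids $(0,\mu_{m-1}]$ and every $\mu_j$. So either $I\subset(\mu_{j+1},\mu_j)$ for some $1\le j\le m-2$, or $I\subset(\mu_1,\infty)$. In the first case, Lemma~\ref{lem:bands}(b) bounds the ratio of the endpoints of $I$ by $Q<4N+1$.

Consider the second case. An orbit converges to a repelling fixed point only by landing on it, and $x_k(\mu)^N=\mu$ holds for some $k$ for at most countably many $\mu$. Therefore $N\mu^{2-2/N}\le2$ on $I$. This gives $I\subset(0.7,1)$, so the ratio of the endpoints is less than $2$. It also gives $0.49N<2$, so $N=3$. In particular, $m=2$ is possible only for $N=3$.

\textbf{Noise.} For $\mu$ slightly below $\mu_{m+1}$, we have $x_0\in J_{m+1}(\mu)$ and $-1/N<\mu<0$. Such $\mu$ are fitted, so $s\eps\le|\mu_{m+1}|$. Since $s(1-\eps)>\mu_{m-1}$, Lemma~\ref{lem:bands}(c) yields $(1-\eps)/\eps>4N-8$.
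\end{proof}

\begin{corollary}
If $1/\eps\ge\kappa+10$, there are $N\ge2$ and $\alpha,\eta>0$ such that $W(k)\to\tW_L$ on all of $\mathcal C(\kappa,\eps)$. If $2<1/\eps\le\kappa-8$, there are none.
\end{corollary}

\begin{proof}
In the first case, $(\kappa+\eps)/(1-\eps)<\kappa+1$. The interval $[\kappa+1,\kappa+10)$ contains one of the numbers $4N-2=10,18,26,\dots$ with $N$ odd, so Theorem~\ref{thm:example} applies with $b=0$. Conversely, Theorem~\ref{thm:necessary} gives $\kappa<4N+1<1/\eps+8$.
\end{proof}

\begin{remark}
Exact tuning is needed for convergence, but not for a long interval. Each $x_k$ is continuous in $(\alpha,\eta,\lambda)$, and in Theorem~\ref{thm:example} the errors eventually fall below half the tolerance. Hence, under \eqref{eq:cond}, every finite ratio $T_1/T_0$ is attained on a nonempty open set of pairs $(\alpha,\eta)$.
\end{remark}

\section{The Maximal Length of Low-Rank Intervals}\label{sec:length}

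We return to general $N\ge2$ and assume $\kappa\ge2$. In the three lemmas below and in the upper bounds, $[T_0,T_1]$ is a finite low-rank interval. Enlarging $\theta$ only weakens \eqref{eq:S} and \eqref{eq:Z}, so there we take $\theta=1/10$. We first exclude very large steps.

\begin{lemma}\label{lem:large}
There is $s_0=s_0(N)\ge1$ such that $s\ge s_0$ implies $T_1=T_0$.
\end{lemma}

\begin{proof}
Suppose $T_1>T_0$. For $\mu\in[s,2s]$, put $z_k=x_k(\mu)/\mu^{1/N}$. Then
\[
z_{k+1}=z_k+\mu^{2-2/N}z_k^{N-1}(1-z_k^N).
\]
By Lemma~\ref{lem:basic}(a) and \eqref{eq:S}, $|z_k|<2$ for $k\le T_1$. Hence $|z_k|^{N-1}|1-z_k^N|\le4/s$ for $k\le T_0$.

Fix $\omega\in(0,1/100]$ with $(1+\omega)/(1-\omega)<2^{1/N}$. If $s_0$ is large, each $z_k$ with $k\le T_0$ lies within $\omega$ of $0$, $1$ or $-1$. By continuity, which of the three occurs does not depend on $\mu\in[s,2s]$. It is $0$ for $k=0$, because $z_0(s)=2^{1/N}z_0(2s)$. Let $k\le T_0$ be the first index for which it is not $0$.

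For $j<k$, put $A_j=s\,x_j(s)^{N-2}$. Induction on $j$ gives $x_j(2s)\ge x_j(s)>0$ and
\[
1\le\frac{x_{j+1}(s)}{x_j(s)}\le1+A_j,\qquad\frac{x_{j+1}(2s)}{x_j(2s)}\ge1+2(1-\omega)A_j .
\]
At the last step, $1+A_{k-1}\ge(1-\omega)/\omega\ge99$. Therefore $x_k(2s)/x_k(s)>1.9$. But $z_k$ is within $\omega$ of $1$ for both values of $\mu$, so this ratio is less than $1.5$, a contradiction.
\end{proof}

For small $|\mu|$, an orbit can come close to $0$ in a single step. The next lemma shows that the landing point is then a nearly affine function of $\mu$, however many overshoots came before. For $k\ge1$, let
\[
U_k=\{\mu:\ |\mu|\le\beta^N,\ |x_{k-1}(\mu)|>2\beta,\ |x_k(\mu)|\le\beta\}.
\]

\begin{lemma}\label{lem:jump}
If $\mu\in U_k$, then $|x_j(\mu)|\ge1-O(\beta)$ for all $j<k$, and $|x_k'(\mu)|\ge0.9$. Let $\mu_*\in U_k$ satisfy $|x_k(\mu_*)|\le\beta/2$, and put $D=x_k'(\mu_*)$. Then every $\mu$ with $|\mu|\le\beta^N$ and $|D|\,|\mu-\mu_*|\le\beta/4$ belongs to $U_k$, and
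\begin{equation}\label{eq:affine}
\big|x_k(\mu)-x_k(\mu_*)-D(\mu-\mu_*)\big|\le\tfrac1{100}|D|\,|\mu-\mu_*| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu\in U_k$. By Lemma~\ref{lem:basic}(a), $|x_j|<2$ for $j\le k$. For $|x|\le2$,
\[
\chi(x):=g_\mu(x)/x=1-x^{2N-2}+O(\beta).
\]
Since $|\chi(x_{k-1})|<1/2$, we have $|x_{k-1}|\ge1/2$. Then $|\chi(x_{k-1})|\le2\beta$, so $|x_{k-1}|=1+O(\beta)$. If $\chi(x_j)\ge0$, then $|x_{j+1}|\le\max_{y\ge0}(y-y^{2N-1})+O(\beta)$, and this maximum is less than $1$. Backward induction thus gives $\chi(x_j)<0$ and $|x_j|\ge1-O(\beta)$ for $j\le k-2$. In particular, $x_0,\dots,x_{k-1}$ alternate in sign.

Let $G_j=g_\mu'(x_j)$. For $j<k$, we have $-G_j\ge(2N-2-O(\beta))|x_j|^{N-1}$. The derivatives in $\mu$ satisfy $x_1'=x_0^{N-1}\ge0.9$, $x_1''=0$ and
\[
x_{j+1}'=G_jx_j'+x_j^{N-1},\qquad|x_{j+1}''|\le|G_j|\,|x_j''|+C|x_j'|^2+C|x_j'| .
\]
For $N=2$, the two terms of $x_{j+1}'$ have the same sign $(-1)^j$, so $|x_{j+1}'|\ge|G_j||x_j'|$ with $|G_j|\ge1.9$. For $N\ge3$ and $|x_j'|\ge0.9$, we get $|x_{j+1}'|\ge0.7|G_j||x_j'|$ with $|G_j|\ge3.8$. In both cases $|x_j'|$ increases with $j$, and
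\[
\frac{|x_{j+1}''|}{|x_{j+1}'|^2}\le0.6\,\frac{|x_j''|}{|x_j'|^2}+C .
\]
Hence $|(1/x_k')'|\le C$ on $U_k$, with $C$ independent of $k$ and of the small number $\beta$.

Now move from $\mu_*$ towards $\mu$. As long as $|x_k|\le\beta$, the number $|x_{k-1}|$ cannot enter $(2\beta,1/2)$, so we remain in $U_k$. Along this part of the segment, $|D/x_k'-1|\le C\beta$, and therefore $|x_k'/D-1|\le1/100$. It follows that $|x_k|\le\beta/2+1.01\beta/4<\beta$ there. So the whole segment lies in $U_k$, and integration gives \eqref{eq:affine}.
\end{proof}

At odd depth there is one further way to suppress the noise, namely the mechanism of Theorem~\ref{thm:example}. It fails when the signal range is wider than a band.

\begin{lemma}\label{lem:exceptional}
Let $N$ be odd, $\kappa\ge4N+1$ and $s\le s_0$, and let $\eps$ be small in terms of $N$. If $x_0=\xi_m(\mu_0)$ for some even $m\ge2$ and some $|\mu_0|\le\delta$, then $T_1=T_0$.
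\end{lemma}

\begin{proof}
Let $\mu_j$ be the numbers of Lemma~\ref{lem:bands} for the initial point $\xi_m$. By Lemma~\ref{lem:slope}, $|x_0-\xi_m|\le\gamma\delta$. By the same lemma, for $1\le j\le m-1$ there is $\mu_j^*$ with $\xi_j(\mu_j^*)=x_0$ and $|\mu_j^*-\mu_j|\le C\eps s$. Put $\omega=\sqrt{(4N+1)/Q}>1$. There are three cases.

If $\omega s\le\mu_{m-1}$, then $\mu_0<s<\mu_{m-1}^*$, so $x_0\in J_{m-1}(s)$. If $\mu_{m-1}<\omega s\le\mu_1$, then Lemma~\ref{lem:bands}(b) gives a $j$ with $\omega s\le\mu_j\le Q\omega s$, so $\mu_j^*\in[s,(4N+1)s]$. In either case, Lemma~\ref{lem:fate} provides $\mu\in[s,\kappa s]$ whose orbit never has two consecutive positive terms. Since \eqref{eq:S} requires $x_k(\mu)>0$, we get $T_1=T_0$.

If $\omega s>\mu_1$, take $\mu=(4N+1)s>0.7Q>7$. Since $x_0\ge1$ and $h(x_0)\le1.3$, we have $x_1=\mu x_0^{N-1}-h(x_0)\ge\mu-1.3\ge2\mu^{1/N}$. By Lemma~\ref{lem:basic}(a), no $k\ge1$ satisfies \eqref{eq:S}, so this case cannot occur.
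\end{proof}

We can now determine the length. Put
\[
\Phi_2(\eps)=\eps^{-1}\ln(1/\eps),\qquad\Phi_N(\eps)=\eps^{1-N}\quad(N\ge3).
\]

\begin{theorem}\label{thm:length}
Let $N\ge2$, $\kappa\ge2$ and $0<\theta\le1/10$. There are $\eps_0,c_0,C_0>0$, depending only on $N,\kappa,\theta$, such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item $c_0/\eps\le R_N^{\mathrm{small}}(\kappa,\eps)\le C_0/\eps$.
\item If $N$ is even, or if $N$ is odd and $\kappa\ge4N+1$, then
\[
c_0\Phi_N(\eps)\le R_N(\kappa,\eps)\le C_0\Phi_N(\eps).
\]
The lower bound is attained with $\eta\alpha^{2N-2}=1$.
\item If $N$ is odd and $\kappa<4N-2$, then $R_N(\kappa,\eps)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 3 follows from Theorem~\ref{thm:example}.

\textbf{Lower bounds.} In this step constants may also depend on $\kappa$ and $\theta$. Fix $s=\beta^N/(\kappa+1)$. The signal range is then contained in $I=[s/2,\beta^N]$. Put $w_\theta=(\theta\delta)^{1/N}$.

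For part 2, take $x_0=1$, so that $x_1(\mu)=\mu$. By Lemma~\ref{lem:basic}(c) and Dini's theorem, $x_k(\mu)\to\mu^{1/N}$ uniformly on $I$. Thus \eqref{eq:S} holds from a time $T_0$ that does not depend on $\eps$. By Lemma~\ref{lem:basic}(b), \eqref{eq:Z} holds from time $1$ until time $c\delta^{-1}\Psi(\delta,w_\theta)\ge c\Phi_N(\eps)$.

For part 1, let $x_0\to0$ and put $w=(s/4)^{1/N}$. By Lemma~\ref{lem:basic}(c), all orbits with $\mu\in I$ exceed $w$ after $Cs^{-1}\Psi(x_0,w)$ steps. By monotonicity and Dini's theorem, they satisfy \eqref{eq:S} after a bounded number of further steps. By Lemma~\ref{lem:basic}(b), \eqref{eq:Z} holds until time $c\delta^{-1}\Psi(x_0,w_\theta)$. The two values of $\Psi$ tend to infinity and their ratio tends to $1$. This gives the ratio $c/\eps$.

\textbf{Setup for the upper bounds.} Take $\theta=1/10$ and assume $T_1>T_0$. By Lemma~\ref{lem:large}, $s<s_0$. Put
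\[
\ell=s^{1/N},\qquad\rho=(\delta/10)^{1/N}.
\]
For small $\eps$, we have $\delta\le\min\{\beta^N,1/N\}$ and $\rho\le\min\{\beta,\ell\}/100$. By \eqref{eq:Z}, $|x_{T_0}(\mu)|\le\rho$ for all $|\mu|\le\delta$.

\textbf{A noise eigenvalue that grows.} We claim that some $\mu_*\in\{\pm3\delta/4\}$ satisfies
\begin{equation}\label{eq:exposed}
\mu_*\,x_{T_0}(\mu_*)^N\ge0 .
\end{equation}
For even $N$, take the positive value. For odd $N$, failure of the claim means that $x_{T_0}(3\delta/4)<0<x_{T_0}(-3\delta/4)$. Both orbits are then in $B\setminus\{0\}$ from time $T_0$ on, with constant sign. By Lemmas~\ref{lem:fate} and~\ref{lem:slope},
\[
x_0\in J_j(3\delta/4)\cap J_i(-3\delta/4)\qquad\text{with $j$ odd and $i$ even}.
\]
The thresholds increase with $\mu$, so $i\ge j+1$. With $m=j+1$, we obtain $\xi_m(-3\delta/4)<x_0<\xi_m(3\delta/4)$. Thus $x_0=\xi_m(\mu_0)$ for some $|\mu_0|\le\delta$. In part 1 this is impossible, because it gives $x_0>1$. In part 2 it is excluded by Lemma~\ref{lem:exceptional}. The claim follows.

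Let $k\le T_0$ be the first time at which $x_k(\mu_*)\in B$, and put $b=x_k(\mu_*)$ and $D=x_k'(\mu_*)$. By \eqref{eq:exposed} and Lemma~\ref{lem:basic}(c), either $b=0$, or $|x_j(\mu_*)|$ moves monotonically from time $k$ on towards $|\mu_*|^{1/N}>\rho$. Hence $|b|\le\rho$. So either $k=0$ and $D=0$, or $\mu_*\in U_k$. Define
\[
u=|b|+|D|\delta>0 .
\]

If $k=0$, let $\mu=\mu_*$. Otherwise obtain $\mu$ by moving $\mu_*$ a distance $t=\min\{\delta/4,\beta/(4|D|)\}$, in the direction that increases $|x_k|$ and makes $\mu x_k^N$ positive. Then $\delta/2\le|\mu|\le\delta$ and $x_k(\mu)\in B$, and \eqref{eq:affine} gives $|x_k(\mu)|\ge|b|+0.99|D|t$. The same monotonicity argument shows that $|x_k(\mu)|\le\rho$, which forces $t=\delta/4$. In all cases, therefore, $u/5\le|x_k(\mu)|\le\rho$. Lemma~\ref{lem:basic}(c) now yields
\begin{equation}\label{eq:end}
T_1\le T_0+C\delta^{-1}\Psi(u/10,\rho).
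\end{equation}
It remains to bound $T_0$ from below.

\textbf{The case $k=0$.} Here $x_0=u\le\rho$. Apply Lemma~\ref{lem:basic}(b) to the signal value $\mu=s$, with $w=(s/2)^{1/N}\ge10\rho$. This gives
\[
T_0\ge cs^{-1}\Psi(u,w)\ge cs^{-1}\Psi(u/10,\rho).
\]
By \eqref{eq:end}, $T_1\le CT_0/\eps$. If $k\ge1$, then $x_0\ge1-O(\beta)$ by Lemma~\ref{lem:jump}, which is incompatible with $x_0^{2N-2}\le1/2$. This proves part 1.

\textbf{The case $k\ge1$ and $\ell\ge\beta/100$.} Here $u\ge0.9\delta$ and $\delta\ge c\eps$. So \eqref{eq:end} gives $T_1\le T_0+C\Phi_N(\eps)$, which suffices because $T_0\ge1$.

\textbf{The case $k\ge1$, $\ell<\beta/100$ and $u\le\eps\ell/10$.} Now $|D|s\le\ell/10$, so \eqref{eq:affine} applies at $\mu=s$. It gives $|x_k(s)|\le v:=2u/\eps\le\ell/5$. By Lemma~\ref{lem:basic}(b),
\[
T_0\ge cs^{-1}\Psi(v,w),\qquad w=(s/2)^{1/N}.
\]
For $N\ge3$, we have $\Psi(u/10,\rho)=C\eps^{2-N}\Psi(v,w)$. For $N=2$, we have $\Psi(u/10,\rho)\le\Psi(v,w)+\ln(1/\eps)$ and $\Psi(v,w)\ge1$. In both cases \eqref{eq:end} gives $T_1\le C\Phi_N(\eps)T_0$.

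\textbf{The case $k\ge1$, $\ell<\beta/100$ and $u>\eps\ell/10$.} Now \eqref{eq:end} gives $T_1\le T_0+C\Phi_N(\eps)\ell^{2-2N}$. It suffices to prove that $T_0\ge c\ell^{2-2N}$. Suppose instead that $T_0<c\ell^{2-2N}$, with $c$ small. We show that the whole signal range would have to land next to its fixed points, which is incompatible with \eqref{eq:affine}.

For $\mu\in[s,2s]$, let $e(\mu)\le T_0$ be the first time the orbit lies in $B$. If $e(\mu)\le j<T_0$ and $|x_{j+1}|\le2\ell$, then $|x_j|\le4\ell$, since $g_\mu'\ge1/2$ on $B$. Consequently $|x_{j+1}-x_j|\le C\ell^{2N-1}$. Backward induction from $T_0$ gives $|x_{e(\mu)}-x_{T_0}|\le\ell/100$. By \eqref{eq:S},
\begin{equation}\label{eq:landing}
0.9\,\ell\le|x_{e(\mu)}(\mu)|\le1.5\,\ell\qquad\text{for all }\mu\in[s,2s].
\end{equation}

Let $e=e(3s/2)$. Since $x_0\notin B$, we have $e\ge1$ and $3s/2\in U_e$. Put $D_\circ=x_e'(3s/2)$. By Lemma~\ref{lem:jump}, every orbit with $\mu\in U_e$ first enters $B$ at time $e$. Moving $3s/2$ by $t=\min\{s/2,\beta/(4|D_\circ|)\}$ changes $x_e$ by at least $0.99|D_\circ|t$. By \eqref{eq:landing}, this change is at most $3\ell$. Hence $t=s/2$ and $|D_\circ|s\le7\ell$.

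Lemma~\ref{lem:jump} therefore applies on all of $[-\delta,2s]$, and its proof gives $|x_e'/D_\circ-1|\le1/100$ there. In particular $\mu_*\in U_e$, so $e=k$ and $|x_e(\mu_*)|\le\rho\le\eps^{1/N}\ell$. Integrating from $\mu_*$, we obtain
\[
|x_e(s)|\le1.01|D_\circ|s+O(\eps^{1/N}\ell),\qquad|x_e(2s)|\ge1.98|D_\circ|s-O(\eps^{1/N}\ell).
\]
Since $|x_e(s)|\ge0.9\ell$, it follows for small $\eps$ that $|x_e(2s)|\ge1.9|x_e(s)|>1.5\ell$. This contradicts \eqref{eq:landing} and completes the proof.
\end{proof}

\begin{remark}
The choice $\eta\alpha^{2N-2}=1$ has a simple meaning. The first step cancels the initialization and leaves $W_j(1)=\sqrt\eta\,\tW$. Every noise direction then restarts at a scale proportional to its own eigenvalue. Under the hypotheses of part 2, no other choice of $\alpha$ and $\eta$ does better by more than a constant factor.
\end{remark}

\section{Numerical Illustration}\label{sec:numerics}

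Formula \eqref{eq:muj} gives explicit parameters without simulation. Take $N=3$ and $m=4$. Solving $\xi_{j+1}^5-\xi_{j+1}=\xi_j$ from $\xi_1=1$ gives
\[
\xi_2\approx1.167304,\qquad\xi_3\approx1.186762,\qquad\xi_4\approx1.188935 .
\]
With $\gamma=1/(2\sqrt3)$, formula \eqref{eq:muj} yields
\[
\mu_5<-0.00153,\qquad0.01376<\mu_3<0.01730,\qquad\mu_2>0.1321 .
\]
Choose $s=1/216$, that is,
\[
\eta=1/1296,\qquad\alpha=6\,\xi_4\approx7.1336 .
\]
By the proof of Theorem~\ref{thm:example}, gradient descent with these exact values discards every eigenvalue in $[-0.33,\,2.97]$ and fits every eigenvalue in $[3.74,\,28.5]$. The experiments of \cite{WC} use the leading eigenvalues $10,5,1$. For a positive semidefinite target with these leading eigenvalues and any symmetric $E$ with $\|E\|\le0.33$, the iterates converge to $\tW_2$. The rank-two plateau never ends.

\section{Conclusion}\label{sec:conclusion}

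We studied the longest low-rank interval that is valid uniformly over a class of perturbed targets, for gradient descent from $\alpha I$ with a constant step size. For $\kappa\ge2$ and small noise, the ratio of order $1/\eps$ known from small initialization is optimal in that regime. Over all parameters, the optimal order is $\eps^{-1}\ln(1/\eps)$ at depth two, and $\eps^{1-N}$ at larger even depth or at odd depth with $\kappa\ge4N+1$. At odd depth with $\kappa<4N-2$, the interval can be infinite.

The infinite interval relies on exact tuning, exact arithmetic and symmetric perturbations, and we make no claim about it when these assumptions are dropped. The precise threshold for $\kappa$ between $4N-2$ and $4N+1$ remains open, as does the largest length for initializations that are not multiples of the identity.

\end{document}
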